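# A Short Proof of Valid Post-Hoc Inference under Collaborative Adaptive Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluation built on adaptively collected labels needs trustworthy error bars. For collaborative adaptive labeling, which mixes cheap silver labels with selectively purchased gold labels, Anonymous (2026) states that two weighted estimators are unbiased, consistent and asymptotically normal. The proof treats instances as independent, although they share a budget and refitted models.

We give one short proof for both estimators that allows for this dependence. We rerun the algorithm on the same random numbers with its shared quantities fixed in advance. The differences between the two runs are exactly uncorrelated across instances, so it suffices to follow a single instance, and no convergence rate is needed. Unbiasedness and consistency hold for arbitrary model updates. Normality holds under the source's stability assumption when the models are continuous in their parameters, and also under the source's own independence premise. A two-stage example shows that the normality claims are false without some such qualification.

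## 1. Introduction

### 1.1. Motivation and Our Contributions

Expert labels are scarce, so evaluation pipelines often let cheap labels decide where experts are consulted. The *collaborative adaptive labeling* (CAL) algorithm of Anonymous (2026), henceforth *the source*, does this over several stages. Its main guarantee consists of Propositions 5.5 and 5.7, which justify confidence intervals based on an inverse probability weighted (IPW) estimator and an augmented (AIPW) estimator. Decimal statement numbers always refer to the source.

Two obstacles stand in the way of a proof. First, the instances interact: each sampling probability depends on the whole pool, through the fitted models and the budget normalization. The source passes over this by asserting independence across instances. Second, one changed action alters an instance's later history. Adding up such changes in absolute value is too crude on the $n^{-1/2}$ scale.

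We make three contributions.

First, we prove the two propositions together. A two-line orthogonality lemma gives unbiasedness and consistency. Applied to the difference of two runs, it also gives the identity

$$n\,\mathbb E(\hat\mu-\hat\mu^*)^2=\text{mean squared change in one instance's score}.$$

The same quantity controls the variance estimator. This replaces the source's five separate arguments, and the only normal approximation used is that for bounded i.i.d. variables.

Second, we remove the independence premise, at the cost of one short induction over stages. We also drop the source's condition on the historical sample size, and its stability assumption for AIPW consistency.

Third, we identify what cannot be proved. Proposition 5.5 asserts normality with no condition on model updates. Proposition 5.7 assumes that the parameters converge, and its proof tacitly infers that the predictions converge. **Read literally, both normality claims are false** (Proposition 5). Theorem 2 proves them under the premises that the source's proofs use, and also for the interacting algorithm whenever the predictions are stable.

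### 1.2. Related Literature

**Sampling without replacement.** Averaging uncorrelated stagewise estimates goes back to Raj (1956), and Farquhar et al. (2021) use related estimators in active learning. The source already expands its weights into martingale differences within each instance. We use that expansion across instances and across runs.

**Comparison with an independent design.** Approximating an adaptive experiment by a nonadaptive one is an established strategy (Hahn et al., 2011; Li & Owen, 2023; Zrnic & Candès, 2024), and we borrow it. The closest work is Kluger & Bates (2026), on general M-estimation from a repeatedly sampled pool. They observe that their weights are pairwise uncorrelated, and prove normality without rate conditions by passing to independent weights. Their weights are products over waves, their cheap measurements are fixed at the outset, and convergence of the sampling rule is a hypothesis, so their theorem does not cover CAL. Our argument works with additive increments, which makes the comparison an identity and lets it handle studentization too. It also derives the stability of the sampling probabilities from that of the models.

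**Martingale limits and their failure.** Ashouritaklimi et al. (2026) and Wu et al. (2026) treat one-at-a-time sampling from a pool by martingale central limit theorems. That route requires the conditional variance to stabilize, and a further argument to estimate it. We need neither step. Unstable policies are known to destroy normality in bandit experiments (Zhang et al., 2020; Guo & Xu, 2026), and our counterexample brings that mechanism into CAL.

## 2. Problem Setup

The pool consists of i.i.d. instances $\xi_i=(X_i,Y_i,Z_{i,1},\dots,Z_{i,T})$, $1\le i\le n$. Here $X_i$ is observed, $Y_i\in\{0,1\}$ is the gold label, and the $Z_{i,j}\in\{0,1\}$ are silver labels, revealed in order on request. The law of $\xi_i$ is fixed but arbitrary, so silver labels may be biased or correlated. The target is $\mu=\mathbb E Y_1$.

Let $\mathcal D$ denote the historical data together with any training seeds. Sampling uses uniform *coins* $U_{i,t}$ on $[0,1]$, one per instance and stage. The instances, the coins and $\mathcal D$ are mutually independent.

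As $n\to\infty$, we fix the number of stages $T$, the costs $c_g,c_s>0$, the temperature $\gamma>0$, and a continuous uncertainty measure $f:[0,1]\to[0,1]$, such as entropy, margin or variance. The stage budgets satisfy $B_t\ge bn$ for a constant $b>0$. Section 3.2 shows that this is equivalent to the source's positivity condition.

## 3. Collaborative Adaptive Labeling

This section restates the source's Algorithm 1 and records the two properties that the proof uses.

### 3.1. Base Models and Sampling Scores

Just before stage $t$, instance $i$ has a state $H_{i,t}=(R,m,k)$, which ranges over a finite set. Here $R=1$ if it has no gold label yet and $R=0$ otherwise. It has $m$ silver labels, of which $k$ equal one.

The base models are fitted in any measurable way to everything observed so far. They output

$$v_{i,t}=(p,e)=\big(p(X_i;\hat\theta_{t-1}),\,e(X_i;\hat\phi_{t-1})\big)\in\mathcal V:=[0,1]\times(0,\tfrac12].$$

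The source's log-odds update requires $e>0$. The silver-guided prediction is

$$\tilde p_{m,k}=\frac{p(1-e)^ke^{m-k}}{p(1-e)^ke^{m-k}+(1-p)e^k(1-e)^{m-k}}.$$

With $r=e+(1-2e)\tilde p_{m,k}$, the two sampling scores are

$$u_G=\frac{f(\tilde p_{m,k})}{c_g},\qquad u_S=\frac{f(\tilde p_{m,k})-rf(\tilde p_{m+1,k+1})-(1-r)f(\tilde p_{m+1,k})}{c_s}.$$

They determine a gold preference, a weight and an expected cost:

$$q=\frac1{1+\exp\{(u_S-u_G)/\gamma\}},\qquad w=\exp\Big\{\frac{qu_G+(1-q)u_S}{\gamma}\Big\},\qquad c=qc_g+(1-q)c_s.$$

### 3.2. Adaptive Sampling

Put $h=Rwc$. The source's softmax denominator cancels in the budget scaling, leaving

$$L_t=\frac1{B_t}\sum_{j=1}^n h_{j,t},\qquad a_{i,t}=\frac{w_{i,t}}{\max(w_{i,t},L_t)},\qquad \pi_{i,t}=a_{i,t}q_{i,t}.\tag{1}$$

The maximum caps the selection probability $a_{i,t}$ at one. It has no effect when the source's formula is a probability. An instance with $R_{i,t}=1$ receives GOLD if $U_{i,t}\le\pi_{i,t}$, SILVER if $\pi_{i,t}<U_{i,t}\le a_{i,t}$, and NONE otherwise.

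Two properties follow from these formulas.

**Continuity.** For each state, $\tilde p$ and $h$ are continuous in $v\in\mathcal V$, and $a$ and $\pi$ are continuous in $(v,L)\in\mathcal V\times[0,\infty)$.

**Boundedness.** Since $u_G$ and $u_S$ are bounded, $q$, $1-q$, $w$ and $c$ lie between positive constants. Hence $h\le\bar h$ for a constant $\bar h$, and $L_t\le\bar h/b$. Every $L\in[0,\bar h/b]$ gives $\pi\ge\underline\pi$ for a constant $\underline\pi>0$.

Conversely, the source's condition $\pi\ge\underline\pi$ forces linear budgets. Indeed, (1) gives $B_t\ge\sum_iR_{i,t}a_{i,t}c_{i,t}\ge c_g\underline\pi\sum_iR_{i,t}$, and $\mathbb ER_{i,t}\ge(1-\sup q)^T$.

## 4. Statistical Post-Hoc Evaluation

Let $\delta_{i,t}=R_{i,t}\mathbf 1\{U_{i,t}\le\pi_{i,t}\}$. Let $\tau_i$ be the stage at which instance $i$ receives gold, or $\infty$ if it never does. The source's scores are

$$\psi_i=\frac{Y_i}T\Big(\sum_{t\le\tau_i\wedge T}\frac{\delta_{i,t}}{\pi_{i,t}}+(T-\tau_i)_+\Big)+\frac1T\sum_{t\le\tau_i\wedge T}\Big(1-\frac{\delta_{i,t}}{\pi_{i,t}}\Big)g_{i,t}.$$

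For IPW, $g_{i,t}=0$. For AIPW, $g_{i,t}$ is the prediction $\tilde p$ just before stage $t$. In both cases

$$\hat\mu=\frac1n\sum_i\psi_i,\qquad \hat{\mathbb V}=\frac1n\sum_i(\psi_i-\hat\mu)^2.$$

Since $R_{i,t}=\mathbf 1\{t\le\tau_i\}$ and $(T-\tau_i)_+=T-\sum_{t\le T}R_{i,t}$, we have

$$\psi_i=Y_i+\sum_{t=1}^T\varepsilon_{i,t},\qquad \varepsilon_{i,t}=\frac{R_{i,t}}T\Big(\frac{\mathbf 1\{U_{i,t}\le\pi_{i,t}\}}{\pi_{i,t}}-1\Big)(Y_i-g_{i,t}).\tag{2}$$

From here on the two estimators need no separate treatment.

## 5. Theoretical Investigation

We state the guarantee in Section 5.1, its two ingredients in Section 5.2, and the counterexample in Section 5.3. The proofs are in Appendix A.

### 5.1. Statistical Properties of the Estimators

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $A\approx A'$ when $A-A'\to0$ in probability.

**Assumption 1 (Stable predictions).** There are functions $v_t^*=(p_t^*,e_t^*)$ with values in $\mathcal V$, which may depend on $n$ and $\mathcal D$, such that $v_{I,t}\approx v_t^*(X_I)$ and $1/e_t^*(X_I)=O_p(1)$ for each $t$.

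The source's Assumption 5.6 implies this whenever the models $v(x;\eta)\in\mathcal V$ are continuous in $\eta=(\theta,\phi)$. If $\hat\eta\to\eta^*$ in probability, then

$$\mathbb P\big(|v(X_I;\hat\eta)-v(X_I;\eta^*)|>\epsilon\big)\le\mathbb P(|\hat\eta-\eta^*|\ge\rho)+\mathbb P\Big(\sup_{|\eta-\eta^*|<\rho}|v(X_1;\eta)-v(X_1;\eta^*)|>\epsilon\Big).$$

The right side vanishes as $n\to\infty$ and then $\rho\to0$. Also, $e(X_I;\phi^*)$ is positive and has a fixed law. Assumption 1 further covers models trained only on $\mathcal D$, convergent or not, provided their error rates do not drift to zero.

**Theorem 2 (Adjusted IPW and AIPW estimators).** *The following hold for either estimator.*

*(a) For arbitrary model updates,*

$$\mathbb E\hat\mu=\mu,\qquad \mathbb E(\hat\mu-\mu)^2\le\frac1n\Big(\frac14+\frac1{T\underline\pi}\Big).$$

*In particular, $\hat\mu$ is consistent.*

*(b) Suppose that $0<\mu<1$ or that $1/\hat{\mathbb V}=O_p(1)$. Under Assumption 1,*

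$$\frac{\sqrt n(\hat\mu-\mu)}{\sqrt{\hat{\mathbb V}}}\Rightarrow\mathcal N(0,1).$$

*(c) In (b), Assumption 1 may be replaced by the premise of the source's proofs: $g_{I,t}\approx g^*(X_I)$ for each $t$ and a fixed $[0,1]$-valued function $g^*$, and the scores computed with $g^*(X_i)$ in place of $g_{i,t}$ are i.i.d. For IPW, this just says that the $\psi_i$ are i.i.d.*

Neither model has to be correctly specified. The first condition in (b) only excludes a vanishing variance, as the source does implicitly when it divides by the limiting standard deviation. For example, the IPW statistic is $0/0$ when $\mu=0$.

### 5.2. Orthogonality and a Reference Run

Call an array of bounded random variables $(d_{i,t})$ *fair* if each $d_{i,t}$ has two properties:

- It is a function of $\mathcal D$, the instances, the coins of stages before $t$, and its own coin $U_{i,t}$.
- Its integral over $U_{i,t}$ is zero when the other arguments are held fixed.

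The array in (2) is fair, because $R_{i,t}$, $\pi_{i,t}$ and $g_{i,t}$ are determined before the stage-$t$ coins are drawn. The key point is that *a difference of fair arrays is fair*.

**Lemma 3 (Orthogonality).** *Given $\mathcal D$ and the instances, the entries of a fair array have mean zero and are pairwise uncorrelated.*

**Lemma 4 (Reference run).** *Under Assumption 1, there is a fair array with $|\varepsilon^*_{i,t}|\le1/(T\underline\pi)$ such that the scores $\psi_i^*=Y_i+\sum_t\varepsilon^*_{i,t}$ are i.i.d. given $\mathcal D$, and*

$$\Delta_n:=\mathbb E(\psi_I-\psi_I^*)^2\to0.$$

Lemma 4 gives no rate, and the two runs may disagree on far more than $\sqrt n$ instances. Lemma 3 shows that these disagreements cancel.

### 5.3. The Role of Stability

**Proposition 5 (Failure of normality).** *There is a CAL design with $T=2$ and $\mu=3/4$ that satisfies positivity and the literal Assumption 5.6, but for which neither studentized estimator converges in law to $\mathcal N(0,1)$.*

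The model in this example is a discontinuous function of a convergent parameter. If the prediction itself is taken as the parameter, it becomes a continuous function of a nonconvergent one. Thus neither continuity nor convergence can simply be deleted.

## A. Proof

### A.1. Proof of Lemma 3

Integrating over $U_{i,t}$ shows that $d_{i,t}$ has conditional mean zero. If $(j,s)\ne(i,t)$ and $s\le t$, then $d_{j,s}$ does not involve $U_{i,t}$, so the same integration annihilates $d_{j,s}d_{i,t}$. ∎

### A.2. Proof of Lemma 4

Run the algorithm again on the same instances and coins, marking its quantities with a star. At stage $t$, replace $v_{i,t}$ by $v_t^*(X_i)$ and replace $L_t$ by

$$L_t^*=\frac n{B_t}\,\mathbb E[h^*_{1,t}\mid\mathcal D]\in[0,\bar h/b].$$

This is a valid recursion, since $h^*_{1,t}$ involves $L_s^*$ only for $s<t$. Each instance's starred history is the same function of $(\mathcal D,\xi_i,U_{i,1},\dots,U_{i,T})$, so these histories are i.i.d. given $\mathcal D$. Formula (2) defines a fair array $\varepsilon^*$ with the stated bound.

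By Assumption 1, the inputs $(H,v,L)$ of instance $I$ in both runs eventually lie, with probability as close to one as we wish, in a fixed compact subset of their domain. Continuous functions are uniformly continuous there, so they preserve $\approx$.

We use induction on $t$. Suppose that $H_{I,t}=H^*_{I,t}$ with probability tending to one, as is true for $t=1$. Then $h_{I,t}\approx h^*_{I,t}$. Comparing both $L_t$ and $L_t^*$ with $B_t^{-1}\sum_ih^*_{i,t}$, whose terms are bounded and conditionally i.i.d., gives

$$\mathbb E|L_t-L_t^*|\le\frac1b\Big(\mathbb E|h_{I,t}-h^*_{I,t}|+\frac{\bar h}{\sqrt n}\Big)\to0.$$

By continuity, $(\pi,a,g)_{I,t}\approx(\pi^*,a^*,g^*)_{I,t}$.

From a common state, the two runs act differently only if $U_{I,t}$ falls between corresponding thresholds. The coin is independent of the thresholds, so this has probability at most

$$\mathbb E|\pi_{I,t}-\pi^*_{I,t}|+\mathbb E|a_{I,t}-a^*_{I,t}|\to0.$$

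Hence $H_{I,t+1}=H^*_{I,t+1}$ with probability tending to one, which completes the induction. Since $\pi,\pi^*\ge\underline\pi$, formula (2) also gives $\varepsilon_{I,t}\approx\varepsilon^*_{I,t}$. Summing over $t$ gives $\psi_I\approx\psi_I^*$, and boundedness gives $\Delta_n\to0$. ∎

### A.3. Proof of Theorem 2

#### A.3.1. Unbiasedness and Consistency

By (2) and Lemma 3, $\mathbb E\hat\mu=\mu$ and

$$n\,\mathbb E(\hat\mu-\mu)^2=\mu(1-\mu)+\frac1n\sum_{i,t}\mathbb E\varepsilon_{i,t}^2\le\frac14+\frac1{T\underline\pi}.$$

The inequality uses $\int_0^1(\mathbf 1\{u\le\pi\}/\pi-1)^2\,du=1/\pi-1$. This proves (a). ∎

#### A.3.2. Asymptotic Normality

For (b), take $\psi^*$ from Lemma 4. For (c), take the scores computed with $g^*$ and omit the conditioning on $\mathcal D$ below. In that case the properties listed in Lemma 4 are immediate from (2) and the premise. Let $\hat\mu^*$ and $\hat{\mathbb V}^*$ be the empirical mean and variance of the $\psi_i^*$.

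**Step 1: Compare the runs.** We have

$$n\,\mathbb E(\hat\mu-\hat\mu^*)^2=\Delta_n,\qquad \mathbb E\Big(\sqrt{\hat{\mathbb V}}-\sqrt{\hat{\mathbb V}^*}\Big)^2\le\Delta_n.\tag{3}$$

For the equality, apply Lemma 3 to $\varepsilon-\varepsilon^*$: its row sums $\psi_i-\psi_i^*$ are centered and uncorrelated. The inequality holds because the empirical standard deviation is a seminorm bounded by the root mean square.

**Step 2: Use the i.i.d. limit.** Given $\mathcal D$, the $\psi_i^*$ are i.i.d. and satisfy $|\psi_i^*-\mu|\le K:=1+1/\underline\pi$. By Lemma 3, their conditional mean is $\mu$ and their conditional variance $\sigma_n^2$ is at least $\mu(1-\mu)$. Chebyshev's inequality for the first two sample moments gives $\hat{\mathbb V}^*\approx\sigma_n^2$. With (3), this yields

$$\sqrt n(\hat\mu-\mu)\approx\sqrt n(\hat\mu^*-\mu),\qquad \sqrt{\hat{\mathbb V}}\approx\sigma_n.\tag{4}$$

Either nondegeneracy condition now implies $1/\sigma_n=O_p(1)$.

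The Berry–Esseen theorem (Feller, 1971, §XVI.5) states that a standardized sum of $n$ i.i.d. variables, with variance $\sigma^2>0$ and third absolute central moment $\beta$, has a distribution function within $3\beta/(\sigma^3\sqrt n)$ of the standard normal one. Given $\mathcal D$, this bound is at most $3K/(\sigma_n\sqrt n)$, which tends to zero in probability. Bounded convergence gives $\sqrt n(\hat\mu^*-\mu)/\sigma_n\Rightarrow\mathcal N(0,1)$. Slutsky's theorem and (4) finish the proof. ∎

### A.4. Proof of Proposition 5

**Step 1: Specify the design.** Let $X$ be constant and $Y\sim\mathrm{Bernoulli}(3/4)$. Each silver label is $Y$ flipped independently with probability $3/8$. Take

$$f(p)=4p(1-p),\qquad \gamma=c_g=1,\qquad c_s=0.1,\qquad B_1=B_2=0.011\,n.$$

The difficulty model is the constant $e=1/4$. The gold model predicts $p=1$ if $\theta\ge3/4$, and $p=1/2$ otherwise.

Let $\mathcal D$ contain $n$ gold labels from the same law, and let $\hat\theta_0$ be the larger of their mean and $3/4$. Stage 1 then has $p=1$, so $u_G=u_S=0$, $q=1/2$ and $\pi_{i,1}=1/100$. Refit by

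$$\hat\theta_1=\frac{100}n\sum_i\delta_{i,1}Y_i.$$

Both parameter estimates tend to $3/4$, so Assumption 5.6 holds.

**Step 2: The two possible models give different variances.** Consider the two designs whose stage-2 prediction is fixed in advance at $p=1$ or at $p=1/2$. Each satisfies Assumption 1. Their reference variances $\sigma_+^2$ and $\sigma_-^2$, respectively, do not depend on $n$ or $\mathcal D$. By Lemma 3, they differ only in the stage-2 term

$$\tfrac14\,\mathbb E\big[R\,(1/\pi^*-1)(Y-g)^2\big].$$

At stage 2, the pair $(R,m)$ depends only on the first coin, and $\mathbb P(R=1)=0.99$.

For $p=1$, we get $\pi^*=1/99$. For $p=1/2$, the pair $(u_G,u_S)$ equals $(1,5/2)$ if $m=0$, and $(3/4,3/2)$ if $m=1$. Thus $\pi^*$ depends only on $m$, and $q<1/2$, which gives $a^*c>1.1\,\pi^*$. The budget bound $\mathbb E[Ra^*c]\le0.011$ then gives $\mathbb E[\pi^*\mid R=1]<1/99$. By Jensen's inequality, $\mathbb E[1/\pi^*\mid R=1]>99$.

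In both designs, $\mathbb E[(Y-g)^2\mid R=1,m]$ equals $3/4$ for IPW and $1/4$ for AIPW. The one case that needs calculation is AIPW with $p=1/2$ and $m=1$, where it is $\frac58\cdot\frac1{16}+\frac38\cdot\frac9{16}=\frac14$. Therefore $\sigma_->\sigma_+>0$ for each estimator.

**Step 3: The choice of variance is correlated with the error.** Put $G_n=\sqrt n(\hat\theta_1-\mu)$. Let $s_n=\sigma_+$ if $G_n\ge0$, and $s_n=\sigma_-$ otherwise. On each of these events, the actual run coincides with the corresponding design of Step 2. Hence (4) gives $\sqrt{\hat{\mathbb V}}\approx s_n$.

Define

$$W_n=\frac{\sqrt n(\hat\mu-\mu)}{s_n},\qquad M_n=\frac1{\sqrt n}\sum_i(Y_i+\varepsilon_{i,1}-\mu).$$

Integrating out the stage-2 coins and using $\mathbb EM_n=0$ gives

$$\mathbb EW_n=\Big(\frac1{\sigma_+}-\frac1{\sigma_-}\Big)\mathbb E\big[M_n\mathbf 1\{G_n\ge0\}\big].$$

The pair $(M_n,G_n)$ is a normalized sum of bounded, centered i.i.d. vectors. It converges in law to a centered Gaussian pair $(M,G)$ with

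$$\operatorname{Cov}(M,G)=\tfrac3{16}+\tfrac{99}2\,\mathbb E[Y_1(Y_1-g_{1,1})]\ge\tfrac3{16}.$$

Since $\mathbb EM_n^2$ is bounded, uniform integrability gives

$$\mathbb E\big[M_n\mathbf 1\{G_n\ge0\}\big]\to\frac{\operatorname{Cov}(M,G)}{\operatorname{Var}G}\,\mathbb E\max(G,0)>0.$$

So $\lim\mathbb EW_n>0$. If the studentized estimator converged in law to $\mathcal N(0,1)$, so would $W_n$. But $\mathbb EW_n^2$ is bounded by Theorem 2(a), which would force $\mathbb EW_n\to0$. This is a contradiction. ∎

## B. The Source's Diagnostic Claim

Proposition 5.4 of the source is separate from its inference guarantee and is not used above. It asserts that raising a score when a silver label disagrees with the prediction strictly improves any AUC below one. This is false as stated.

Take a baseline score in $[0,1]$ whose AUC lies in $(15/16,1)$. Add one on disagreement and subtract one on agreement. Let silver labels be wrong with probability $1/4$, independently of everything else. Now draw one mispredicted instance and one correctly predicted instance. With probability $1/16$, both silver labels are wrong. The first instance then scores at most $0$ and the second at least $1$. The updated AUC is therefore at most $15/16$, which is below the baseline.
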